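# Series length and minimax rates for common paths of multiple-subject Gaussian autoregressive models under a fixed separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple-subject vector autoregression (multi-VAR) model, a common path is a transition coefficient shared by most of $K$ subjects. Recent work estimates such paths at the pooled rate $(KT)^{-1/2}$, where $T$ is the series length, provided that the other subjects are separated from the majority. This paper determines how short the series can be. The models are stationary, Gaussian and of first order, the majority agree exactly, and the others differ by at least a fixed $\Delta$.

For univariate series with arbitrary subject-specific variances and every fixed $T\ge2$, the local minimax error is shown to be $K^{-r_T+o(1)}$, where $2r_T$ is a harmonic measure. Near a zero common path, with coefficients ranging over $(-1,1)$, the exponent is $\pi^{-1}\arcsin\Delta$ for $T=2$, and it is $(2/\pi)\arctan\Delta<1/2$ throughout $1\ll T\ll\log K$.

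In dimensions $2\le d\le K^{O(1)}$, a length of order $\log K$ is shown to be necessary and sufficient for the pooled rate. This result assumes bounded row sparsity, innovation variances bounded above and below, and transition norms bounded away from one.

## 1 Introduction

### 1.1 Pooling Across Many Subjects

The multi-VAR model (Fisher et al., 2022) splits each subject's transition matrix into common paths $\alpha^{(0)}$ and unique paths $\alpha^{(k)}$. Kim, Fisher and Pipiras (2025), building on Maity et al. (2022), identify this split by two requirements. At each entry, at least $4/7$ of the subjects form a tight cluster, and a gap separates the cluster from the other subjects. They aggregate debiased Lasso estimates with a redescending loss, and their Proposition S.1.1 gives the pooled rate

$$\|\hat\alpha^{(0)}-\alpha^{(0)}\|_2=O_{\mathbb P}\Big(\sqrt{\|\alpha^{(0)}\|_0\log d/(KT)}\Big).\tag{1}$$

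In (1), subjects and time points are interchangeable, and the stated assumptions do not tie $K$ to $T$. We ask how far subjects can substitute for time points, and what rate replaces (1) beyond that limit.

### 1.2 Related Works

Without a gap, pooling gains little. For Gaussian means with a fixed small fraction of arbitrary shifts, Kotekal and Gao (2024) show that the majority mean has minimax error of order $(\log K)^{-1/2}$ times the noise level. Huang et al. (2023) study sparse departures in multitask regression.

The closest recent VAR result is that of Fan et al. (2026), who allow a shared low-rank component and assume no gap. Their squared error bound contains a term of order at least $m/(KT)$, where $m$ caps the number of subjects departing at an entry. This term does not decrease with $K$ when $m\asymp K$.

In random-coefficient autoregressive panels, Robinson (1978) and Pesaran and Yang (2024) estimate moments of the coefficient, and Leipus et al. (2017) estimate its distribution from long series. Mavroeidis et al. (2015), Song et al. (2026) and Tang and Yu (2026) treat identification and estimation with fixed $T$. We know of no minimax exponent for a separated majority coefficient in this literature.

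Several of our tools are borrowed. Combining duality with complex interpolation to obtain minimax exponents follows Polyanskiy and Wu (2019). The link between axially symmetric harmonic functions and their values on the axis is classical (Erdélyi, 1956). The recursive weights of Section 3.2 adapt the decorrelation method of Deshpande et al. (2018).

### 1.3 Contributions

All results concern Gaussian VAR(1) models with an exactly agreeing majority and a fixed gap.

First, for $d=1$ with unrestricted innovation variances, we find the exact local minimax exponent for every fixed $T\ge2$, and for $T\to\infty$ with $T=o(\log K)$. The rate is polynomial already with two time points, but its exponent stays below $1/2$. The main step identifies a set of complex points at which the data determine the Cauchy transform of the weighted coefficient distribution almost at the parametric rate.

Second, for $2\le d\le K^{O(1)}$ with bounded row sparsity and uniform bounds on stability and variances, we prove that (1) is attainable when $T\ge C\log K$ and unattainable when $T\le c\log K$. The estimator runs in polynomial time and tolerates a fixed fraction of departing subjects at every entry. It needs neither sparse inverse covariances nor a minimum size for nonzero common paths. By comparison, averaging individual estimates can require $T\gtrsim K$ (Remark 3.1).

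### 1.4 Organization of Paper

Section 2 describes the model and defines the exponent. Section 3 gives the estimators, and Section 4 discusses what remains open. The Supplementary Material contains the formal statements, their proofs and the supporting lemmas, in that order.

## 2 Model Description

### 2.1 Multi-VAR Model with a Separated Majority

We observe $K$ independent stationary $d$-dimensional series at times $t=1,\dots,T$,

$$X_t^{(k)}=\Phi^{(k)}X_{t-1}^{(k)}+\epsilon_t^{(k)},\qquad \epsilon_t^{(k)}\overset{iid}{\sim}\mathcal N(0,\Sigma^{(k)}),$$

with $\Sigma^{(k)}$ diagonal. Row $i$ of $\Phi^{(k)}$, written as a column, is $\beta_i^{(k)}=\alpha_i^{(0)}+\alpha_i^{(k)}$. The vector $\alpha^{(0)}$ stacks the $\alpha_i^{(0)}$.

Fix $\tau\in(0,1/2)$ and $\Delta>0$. For every $(i,j)$ we require

$$\#\{k:(\alpha_i^{(k)})_j\ne0\}\le\tau K,\qquad (\alpha_i^{(k)})_j\neq0\ \Longrightarrow\ |(\alpha_i^{(k)})_j|\ge\Delta,\quad k=1,\dots,K.\tag{2}$$

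With $\tau=3/7$, this is the case of Assumption S.1.2 of Kim et al. (2025) in which the cluster has width zero.

### 2.2 The Zero-Free Region and the Exponent

For $d=1$, write $\theta$ for the common path, $\beta_k$ for the individual paths and $\sigma_k^2$ for the innovation variances. For $x\in\mathbb R^T$ and $z\in\mathbb C$, put

$$Q_z(x)=(1-z^2)x_1^2+\sum_{t=2}^T(x_t-zx_{t-1})^2 .$$

The vector $X^{(k)}\in\mathbb R^T$ has density proportional to $\exp\{-Q_{\beta_k}(x)/(2\sigma_k^2)\}$. Its direction $U_k=X^{(k)}/\|X^{(k)}\|_2$ has a law $P_{\beta_k}$ that does not involve $\sigma_k$. The density of $P_\beta$ with respect to the uniform law on the sphere is

$$p_\beta(u)=\sqrt{1-\beta^2}\;Q_\beta(u)^{-T/2}.\tag{3}$$

Let $D_T$ be the connected component containing $0$ of

$$\{z\in\mathbb C: Q_z(x)\ne0\text{ for all }x\in\mathbb R^T\setminus\{0\}\},$$

and let $D_\infty$ be the open unit disk.

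For a domain $D$ and a closed set $F$, let $\omega(z;D,F)$ be the probability that planar Brownian motion from $z$ leaves $D$ before hitting $F$. This is the harmonic measure of $\partial D$ in $D\setminus F$. Given a bound $\rho\le1$ on the coefficients and a point $\theta_0$, define

$$J=\{\beta\in[-\rho,\rho]:|\beta-\theta_0|\ge\Delta\},\qquad r_T=\tfrac12\,\omega(\theta_0;D_T,J),\quad 2\le T\le\infty.\tag{4}$$

The common path is an isolated pole of a Cauchy transform that can be estimated accurately on $\partial D_T$. Locating the pole requires analytic continuation past $J$, and (4) measures the accuracy that survives.

## 3 Estimation

### 3.1 Short Univariate Series

Let $\|\cdot\|_*$ be the dual norm of the Sobolev space $H^T$ on the unit sphere of $\mathbb R^T$. Let $\hat P$ be the empirical law of $U_1,\dots,U_K$. Minimize

$$\Big\|\hat P-\frac1K\sum_{k=1}^KP_{\beta_k}\Big\|_*\tag{5}$$

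to within $1/K$ over all $(\theta,\beta_1,\dots,\beta_K)$ that satisfy (2) and have $\beta_k\in[-\rho,\rho]\cap(-1,1)$. The estimator $\hat\theta$ is the resulting common path. Restricting the search to a countable dense set makes it measurable.

Proposition S.1.1 shows that, for fixed $T$, this estimator attains the optimal local rate $K^{-r_T+o(1)}$. For example, take $\theta_0=0$, $\rho=1$ and $\Delta=1/2$. The exponent is $1/6$ with two time points. It cannot exceed $r_\infty\approx0.295$ with $o(\log K)$ time points.

### 3.2 High-Dimensional Series of Logarithmic Length

Let $\mathrm{DS}(Z,M,\lambda)$ minimize $\|a\|_1$ subject to $\|Z-Ma\|_\infty\le\lambda$, as in the Dantzig selector of Candès and Tao (2007). Set it to zero if the constraint is infeasible.

Take consecutive blocks $I_0,I_1,I_2\subset\{2,\dots,T\}$ of length $n=\lfloor(T-1)/3\rfloor$. Dropping the subject index, put $\hat\Gamma^b=n^{-1}\sum_{t\in I_b}X_{t-1}X_{t-1}'$. Let $s$ bound the sparsity of each $\alpha_i^{(k)}$, $0\le k\le K$.

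**Screening:** For each subject and row, compute

$$\hat\beta_i=\mathrm{DS}\Big(n^{-1}\sum_{t\in I_0}X_{t-1}X_{i,t},\ \hat\Gamma^0,\ \frac{\Delta}{80\sqrt{2s}}\Big).$$

Let $S=S_i^{(k)}$ consist of those $j$ for which $(\hat\beta_i^{(k)})_j$ is more than $\Delta/2$ from its median over subjects.

**Instruments:** Fix a subject and a row, and write $x_t=(X_{t-1})_S$. Set $\hat L=\hat\Gamma^0_{\cdot S}(\hat\Gamma^0_{SS})^{-1}$ if $\hat\Gamma^0_{SS}\succeq I/2$, and $\hat L=0$ otherwise. On the second block, define

$$V_t=n^{-1}(X_{t-1}-\hat Lx_t),\quad t\in I_1,\qquad M^1=\sum_{t\in I_1}V_tX_{t-1}'.$$

On the third block, start from $R_t=I$ and define

$$V_t=-\frac{M^1_{\cdot S}R_tx_t}{1+\|x_t\|_2^2},\qquad R_{t+1}=R_t\Big(I-\frac{x_tx_t'}{1+\|x_t\|_2^2}\Big),\quad t\in I_2.\tag{6}$$

Terms involving $S$ are zero when $S$ is empty. Each $V_t$ depends only on observations before time $t$. The third block cancels, up to an exponentially small remainder, the sample correlation between the instruments and the regressors that carry unique paths.

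**Aggregation:** For each subject, form $M=\sum_{t\in I_1\cup I_2}V_tX_{t-1}'$ and $Z=\sum_{t\in I_1\cup I_2}V_tX_{i,t}$. Let $\bar M$ and $\bar Z$ be their averages over subjects. For $\delta\in(0,1)$, set

$$\hat\alpha_i^{(0)}=\mathrm{DS}(\bar Z,\bar M,\lambda),\qquad\lambda=C_0\sqrt{\log(d/\delta)/(KT)}.\tag{7}$$

Under Assumption S.1.2, Proposition S.1.2 shows that (7) attains the pooled rate at the shortest possible order of series length.

**Remark 3.1.** For $d=1$ the debiased Lasso is least squares. Suppose there are no unique paths, the truncation level is fixed and $T/\log K\to\infty$. The redescending aggregate is then, with probability tending to one, the mean of $K$ least squares estimates. Each has bias $-2\theta/T+o(1/T)$ (White, 1961). For fixed $\theta\neq0$, that estimator therefore misses the pooled rate once $K/T\to\infty$.

## 4 Discussion

In the classes studied here, a fixed gap does not make subjects and time points interchangeable. In the high-dimensional class, the pooled rate persists until $K$ is exponential in $T$, and no further. For univariate series with $T=o(\log K)$, the exponent is at most $r_\infty<1/2$.

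Several questions remain open. We have not found the exact exponent for $d\ge2$ or for bounded innovation variances. We have not determined the constant in the $\log K$ threshold or its dependence on growing sparsity. The upper bounds use exact agreement within the majority and knowledge of the constants defining the class, and we make no computational claim for (5). The lower bounds apply to any larger class, including those that allow clusters of positive width.

## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Brickman, L. (1961). On the field of values of a matrix. *Proc. Amer. Math. Soc.* 12.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

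Erdélyi, A. (1956). Singularities of generalized axially symmetric potentials. *Comm. Pure Appl. Math.* 9.

Fan, Z., Zhang, X., Li, G. and Wang, D. (2026). Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.

Fisher, Z. F., Kim, Y., Fredrickson, B. L. and Pipiras, V. (2022). Penalized estimation and forecasting of multiple subject intensive longitudinal data. *Psychometrika* 87.

Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H. and Dobriban, E. (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.

Kim, Y., Fisher, Z. F. and Pipiras, V. (2025). Joint modeling and inference of multiple-subject high-dimensional sparse vector autoregressive models. arXiv:2510.14044.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

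Leipus, R., Philippe, A., Pilipauskaitė, V. and Surgailis, D. (2017). Nonparametric estimation of the distribution of the autoregressive coefficient from panel random-coefficient AR(1) data. arXiv:1509.07747.

Maity, S., Sun, Y. and Banerjee, M. (2022). Meta-analysis of heterogeneous data: integrative sparse regression in high-dimensions. *J. Mach. Learn. Res.* 23.

Mavroeidis, S., Sasaki, Y. and Welch, I. (2015). Estimation of heterogeneous autoregressive parameters with short panel data. *J. Econometrics* 188.

Pesaran, M. H. and Yang, L. (2024). Heterogeneous autoregressions in short $T$ panel data models. arXiv:2306.05299.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Robinson, P. M. (1978). Statistical inference for a random coefficient autoregressive model. *Scand. J. Statist.* 5.

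Song, M., Lee, S. and Ng, S. (2026). Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.

Tang, X. and Yu, P. (2026). Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.

White, J. S. (1961). Asymptotic expansions for the mean and variance of the serial correlation coefficient. *Biometrika* 48.

---

# Supplementary Material

## S.1 Theoretical Results

### S.1.1 Theory on Short Series

**Assumption S.1.1.** The dimension is $d=1$ and (2) holds. For a fixed $\rho\in(0,1]$, all $\beta_k$ lie in $[-\rho,\rho]\cap(-1,1)$. The variances $\sigma_k^2>0$ are arbitrary.

Fix $\theta_0\in(-\rho,\rho)$ with $\Delta<\rho+|\theta_0|$, so that $J$ contains an interval. Define

$$\mathcal R(K,T)=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta|,$$

where the supremum is over models satisfying Assumption S.1.1 with $|\theta-\theta_0|\le1/\log K$.

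**Proposition S.1.1.** *As $K\to\infty$, the following hold.*

*(a) For every fixed $T\ge2$, $\mathcal R(K,T)=K^{-r_T+o(1)}$, and the estimator (5) attains this rate.*

*(b) If $T\to\infty$ and $T=o(\log K)$, then $\mathcal R(K,T)=K^{-r_\infty+o(1)}$.*

*(c) We have $0<r_2\le r_T\le r_\infty<1/2$, and $r_T\to r_\infty$ as $T\to\infty$. If $\theta_0=0$ and $\rho=1$, then*

$$r_2=\frac{\arcsin\Delta}{\pi},\qquad r_\infty=\frac2\pi\arctan\Delta,\qquad r_T\ge\frac2\pi\arctan\Big(\frac{T-2}{T}\Delta\Big).$$

The exponents do not depend on $\tau$. Requiring any fixed majority fraction below one, in place of $4/7$, leaves them unchanged.

### S.1.2 Theory on the Pooled Rate

**Assumption S.1.2.** Fix $s\ge1$, $\kappa\ge1$, $\gamma>0$ and $\rho\in(\Delta,1)$. Condition (2) holds and $2\le d\le K^\gamma$. For all $i$ and $k$,

$$\|\Phi^{(k)}\|_{\rm op}\le\rho,\qquad I\preceq\Sigma^{(k)}\preceq\kappa I,\qquad\|\alpha_i^{(0)}\|_0\le s,\qquad\|\alpha_i^{(k)}\|_0\le s.$$

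**Proposition S.1.2.** *There are positive constants $c,C,C_0,K_0$, depending only on $(s,\kappa,\gamma,\rho,\Delta,\tau)$, such that the following hold for $K\ge K_0$ in the class of Assumption S.1.2.*

*(a) If $T\ge C\log K$, then with probability at least $1-\delta-C/K$ the estimator (7) satisfies*

$$\|\hat\alpha^{(0)}-\alpha^{(0)}\|_2\le C\sqrt{\frac{\|\alpha^{(0)}\|_0\log(d/\delta)}{KT}}.$$

*(b) If $2\le T\le c\log K$, then for every estimator there is a model with $\|\alpha^{(0)}\|_0\le1$ and all $\Sigma^{(k)}=I$ under which*

$$\mathbb P\big(\|\hat\alpha^{(0)}-\alpha^{(0)}\|_2\ge K^{-1/2+c}\big)\ge1/3.$$

The models used in (b) have at most one nonzero path per subject and diagonal stationary covariances. They therefore meet the sparsity and growth conditions of Kim et al. (2025) whenever $d\to\infty$ and $\log d=o(\sqrt T)$. Under those conditions, no estimator attains (1) uniformly in $K$.

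## S.2 Proofs of Theoretical Results

Given $\delta_n\to0$, call a sequence of functions *small* on a set if its supremum norm there is at most $\delta_n^{1-o(1)}$. Constants $c,C$ may change from line to line. We write $[x]$ for the unit point mass at $x$.

### S.2.1 Proof of Proposition S.1.1

**Upper bound in (a).** For a distribution $G$, write $P_G=\int P_\beta\,dG(\beta)$. Take two sequences of configurations satisfying Assumption S.1.1, with common paths $\theta_n,\theta_n'$ and empirical coefficient distributions $G_n,G_n'$. We claim that

$$\theta_n\to\theta_0,\quad\|P_{G_n}-P_{G_n'}\|_*\le\delta_n\to0\quad\Longrightarrow\quad|\theta_n-\theta_n'|\le\delta_n^{2r_T-o(1)}.\tag{S.1}$$

Define

$$d\mu_n(\beta)=\sqrt{1-\beta^2}\,d(G_n-G_n')(\beta),\qquad \mathcal C_n(z)=\int\frac{d\mu_n(\beta)}{z-\beta}.\tag{S.2}$$

By Lemma S.3.3, $\mathcal C_n$ is small at every $z$ with $1/z\in\Omega\cup(-1,1)$, where $\Omega$ is given by Lemma S.3.1.

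First we show that $\theta_n'\to\theta_0$. Consider a subsequence along which $G_n\to G$ and $G_n'\to G'$ weakly on $[-1,1]$, and $\theta_n'\to\theta'$. The limit of $\mathcal C_n$ vanishes on $(1,\infty)$, so $G=G'$ on $(-1,1)$. Thus $G'$ has atoms of mass at least $1-\tau>1/2$ at both $\theta_0$ and $\theta'$. Hence $\theta'=\theta_0$.

Now let $g_n(z)=(z-\theta_n)(z-\theta_n')\mathcal C_n(z)$. The two factors remove the poles at the common paths. On each relatively compact open subset of $\mathbb C\setminus J$, the functions $g_n$ are therefore eventually holomorphic and uniformly bounded. Let $v\le0$ be the associated subharmonic function of Lemma S.3.2(b).

By Lemma S.3.1, every point of $\partial D_T\setminus\{\pm1\}$ lies on an arc whose other points $z$ satisfy $1/z\in\Omega\cup(-1,1)$. Lemma S.3.2(b) gives $v\le-1$ on $\partial D_T\setminus\{\pm1\}$.

The two-constants theorem (Ransford, 1995, Section 4.3) says that a nonpositive subharmonic function with upper limits at most $-1$ on a boundary set is at most minus the harmonic measure of that set. The points $\pm1$ have harmonic measure zero, so $v(\theta_0)\le-2r_T$.

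For large $n$ with $\theta_n\ne\theta_n'$,

$$g_n(\theta_n)=(\theta_n-\theta_n')\sqrt{1-\theta_n^2}\;G_n(\{\theta_n\}),$$

and the last two factors are bounded below. Apply Lemma S.3.2(b) on arbitrarily small closed disks about $\theta_0$ and use the upper semicontinuity of $v$. This gives $|g_n(\theta_n)|\le\delta_n^{2r_T-o(1)}$, which proves (S.1).

Sobolev embedding gives $\|[u]\|_*\le C$ for every $u$ on the sphere. Since $\|\cdot\|_*$ is a Hilbert norm, $\mathbb E\|\hat P-P_G\|_*^2\le C/K$ for the true $G$. By the bounded differences inequality, $\|\hat P-P_G\|_*\le K^{-1/2}\log K$ except with probability $Ce^{-c\log^2K}$.

On that event, the fitted and true mixtures are within $\delta_K=3K^{-1/2}\log K$ of each other. Since (S.1) holds along every sequence, it bounds the error uniformly by $K^{-r_T+o(1)}$. Off that event the error is at most $2$.

**Lower bounds in (a) and (b).** We first reduce to the directions $U_k$. Write $X^{(k)}=\sigma_kY^{(k)}$, and draw the $\log\sigma_k$ independently and uniformly from $(-\ell,\ell)$. Given $Y^{(k)}$, the variable $\log\|X^{(k)}\|_2$ is uniform on this interval shifted by $\log\|Y^{(k)}\|_2$.

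Removing these shifts changes the law of the data by at most

$$(2\ell)^{-1}\sum_k\mathbb E\big|\log\|Y^{(k)}\|_2\big|$$

in total variation. For given $K$ and $T$, this tends to zero as $\ell\to\infty$, uniformly over coefficients in a compact subset of $(-1,1)$. It therefore suffices to treat randomized estimators based on the $U_k$.

Let $F$ be a nonempty finite union of nondegenerate compact intervals in $\{|\beta|<\rho,\ |\beta-\theta_0|>\Delta\}$.

For (a), take a domain $D\Subset D_T$ containing $F$ and $\theta_0$. Since $D_T$ is simply connected and excludes $\pm1$, the density (3) extends holomorphically in $\beta$ to $D_T$. It is bounded on $D$, uniformly in $u$, and $p_{\theta_0}$ is bounded below. Lemma S.3.4 applies with a constant $H$ and gives

$$\mathcal R(K,T)\ge cK^{-w/2}\quad\text{whenever }\omega(\theta_0;D,F)<w<1.$$

Let $D$ increase to $D_T$ and $F$ increase to the interior of $J$ in $\mathbb R$. Brownian motion almost surely misses the endpoints of $J$, so $\omega(\theta_0;D,F)$ decreases to $2r_T$.

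For (b), take $D=\{|z|<\varrho\}$ with $\varrho<1$ close to one. Lemma S.3.1(a) gives $(1-\varrho)^2\le|Q_z(u)|\le4$ on $D$. Lemma S.3.4 then applies with $H=C^T=K^{o(1)}$. Letting $\varrho\uparrow1$ and enlarging $F$ gives $\mathcal R(K,T)\ge K^{-r_\infty-o(1)}$.

**Part (c) and the upper bound in (b).** The inclusions in Lemma S.3.1(c) give $r_2\le r_T\le r_\infty$. With positive probability, Brownian motion hits $J$ before leaving the unit disk. With positive probability, it also hits $(1,\infty)$ before $J$. Hence $r_\infty<1/2$ and $r_2>0$.

With $b_*=1-2/T$, the same lemma gives

$$2r_T\ge\omega(\theta_0;\{b_*|z|<1\},J).\tag{S.3}$$

Brownian motion almost surely first meets the unit circle away from $\pm1$, and then leaves the closed disk immediately. The right side of (S.3) therefore tends to $2r_\infty$, so $r_T\to r_\infty$. Using only the first $T_0$ observations, with $T_0$ fixed but arbitrarily large, now proves the upper bound in (b).

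Finally, let $\theta_0=0$ and $\rho=1$. The map $z\mapsto\Delta/z$ sends $D_2\setminus J$ to the complement of $[-1,1]$ in the Riemann sphere. It sends $0$ to $\infty$ and $\partial D_2$ to $[-\Delta,\Delta]$. Harmonic measure from $\infty$ is the arcsine law, so $2r_2=(2/\pi)\arcsin\Delta$.

The map $z\mapsto2z/(1+z^2)$ sends $D_\infty$ conformally onto $D_2$. Therefore

$$2r_\infty=\frac2\pi\arcsin\frac{2\Delta}{1+\Delta^2}=\frac4\pi\arctan\Delta.$$

For the last inequality in (c), extend the slits $J$ in (S.3) to the circle of radius $1/b_*$ and rescale. ∎

### S.2.2 Proof of Proposition S.1.2

**Part (a).** The stationary covariance $\Gamma$ of each subject satisfies $\Gamma\succeq I$. By (S.5), Lemma S.3.5 and a union bound, all screening estimates have error at most $\Delta/5$, except with probability $CKd^2e^{-cn}\le C/K$.

On this event, each median is within $\Delta/5$ of the common path. Members of the majority are within $2\Delta/5$ of the median, and the others are at least $3\Delta/5$ away. Thus every $S_i^{(k)}$ equals the support of $\alpha_i^{(k)}$. It suffices to analyze the procedure with these deterministic sets.

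For row $i$,

$$\bar Z-\bar M\alpha_i^{(0)}=\frac1K\sum_kM^{(k)}\alpha_i^{(k)}+\frac1K\sum_{k,t}V_t^{(k)}\epsilon_{i,t}^{(k)}.\tag{S.4}$$

For each subject, put $M^*=\Gamma-\Gamma_{\cdot S}\Gamma_{SS}^{-1}\Gamma_{S\cdot}$. Then

$$h'M^*h=\min_{\operatorname{supp}(a)\subset S}(h+a)'\Gamma(h+a)\ge\|h_{S^c}\|_2^2.$$

By (2), the average of these matrices satisfies $\bar M^*\succeq(1-\tau)I\succeq I/2$.

Let $q=6\gamma+2$. If $\zeta_1,\dots,\zeta_K\ge0$ are independent with $\|\zeta_k\|_{L^q}\le C$, the Marcinkiewicz–Zygmund and Markov inequalities give $\mathbb P(\bar\zeta>C+1)\le C'K^{-q/2}$. Apply this to the normalized quantities in Lemma S.3.6, noting that the entries of $\alpha_i^{(k)}$ are bounded by $2$. A union bound over $O(d^3)$ indices shows that, with probability at least $1-C/K$, for all $i$ and $j$,

$$\|\bar M-\bar M^*\|_{\max}\le\frac C{\sqrt n},\qquad\Big\|\frac1K\sum_kM^{(k)}\alpha_i^{(k)}\Big\|_\infty\le\frac{Ce^{-cn}}{\sqrt n},\qquad\sum_{k,t}(V^{(k)}_{t,j})^2\le\frac{CK}n.$$

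When $T/\log K$ is large enough, the first bound is at most $1/(16s)$ and the second is at most $C/\sqrt{Kn}$.

Let $N=\sum_{k,t}V_{t,j}^{(k)}\epsilon_{i,t}^{(k)}$ and $\mathcal V=\sum_{k,t}(V_{t,j}^{(k)})^2$. The instruments are predictable and the subjects are independent. Hence $\mathbb E\exp(aN-\kappa a^2\mathcal V/2)\le1$ for all real $a$, and so

$$\mathbb P(|N|>x,\ \mathcal V\le y)\le2e^{-x^2/(2\kappa y)}.$$

A union bound over $(i,j)$ shows that, for large $C_0$, the sup norm of (S.4) is at most $\lambda$ in every row, at a further cost $\delta$ in probability. Lemma S.3.5 gives

$$\|\hat\alpha_i^{(0)}-\alpha_i^{(0)}\|_2\le16\lambda\|\alpha_i^{(0)}\|_0^{1/2}.$$

Summing the squares over rows proves (a).

**Part (b).** Let $\Sigma^{(k)}=I$, and let $\Phi^{(k)}$ vanish except for its $(1,2)$ entry $\beta_k$. Reveal $X_{2,0}^{(k)}$ in addition to the data.

The informative observations are $x=(X_{2,0},\dots,X_{2,T-1})$ and $y=(X_{1,1},\dots,X_{1,T})$. Their density is $p_\beta(x,y)=\varphi_T(x)\varphi_T(y-\beta x)$, where $\varphi_T$ is the standard normal density on $\mathbb R^T$. It is entire in $\beta$. For real $\beta$ and $|z-\beta|\le2/3$,

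$$\int\frac{|p_z|^2}{p_\beta}=\mathbb E\,e^{|z-\beta|^2\|x\|_2^2}=(1-2|z-\beta|^2)^{-T/2}\le3^T.$$

Apply Lemma S.3.4 with $\theta_0=0$, $F=[(\Delta+\rho)/2,\rho]$, $\beta_*=\rho$ and $H^2=3^T$. Take $D$ to be the union of the open disks of radius $2/3$ about $0$ and $\rho$. Since $\omega(0;D,F)<1$, a fixed $w<1$ is admissible.

The error is then at least $c(3^TK)^{-w/2}$ with probability at least $1/3$. For sufficiently small $c'>0$, this exceeds $K^{-1/2+c'}$ when $T\le c'\log K$ and $K$ is large. ∎

## S.3 Proofs of Lemmas

For a unit vector $u$, factor $Q_z(u)=(1-az)(1-bz)$ and call the unordered pair $(a,b)$ *attained*. Let $\mathcal A$ be the compact set of numbers occurring in attained pairs. Recall that $b_*=1-2/T$.

**Lemma S.3.1.**

*(a) We have $[-1,1]\cup\{|a|\le b_*\}\subset\mathcal A\subset\{|a|\le1\}$. The pairs $(a,b_*)$ and $(-a,-b_*)$ are attained for $b_*\le a\le1$.*

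*(b) If $T=2$, then $\mathcal A=[-1,1]$, and we set $\Omega=\emptyset$. If $T\ge3$, there is a simply connected domain $\Omega$, symmetric about $\mathbb R$, with $\{|a|<b_*\}\subset\Omega\subset\mathcal A\cap D_\infty$. Every nonreal point of $\mathcal A$ is the endpoint of an arc otherwise contained in $\Omega$.*

*(c) The domain $D_T$ is simply connected, and $1/z\in\mathcal A$ for $z\in\partial D_T$. Moreover,*

$$D_\infty\subset D_T\subset D_2\cap\{b_*|z|<1\},\qquad D_2=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}.$$

*Proof.* We have $Q_z(u)=1-2zA(u)+z^2B(u)$, where

$$A(u)=\sum_{t=2}^Tu_{t-1}u_t,\qquad B(u)=\sum_{t=2}^{T-1}u_t^2.$$

Let $W$ be the image of the unit sphere under $(A,B)$. For $T\ge3$, the image of the unit sphere under any two real quadratic forms is convex (Brickman, 1961). For $T=2$, $W$ is a segment. A pair is attained exactly when $((a+b)/2,ab)\in W$. Alternating the signs of $u$ replaces $(a,b)$ by $(-a,-b)$.

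Nonreal pairs are conjugate, with $|a|^2=B\le1$. Real pairs lie in $[-1,1]$, because $Q_\beta>0$ for $|\beta|<1$.

For $x_t=\lambda^{t-1}$ with $0\le\lambda<1$, summing a geometric series gives

$$(1-\lambda^2)Q_z(x)=(1-\lambda z)^2-\lambda^{2T-2}(\lambda-z)^2.$$

This yields the attained pair

$$a(\lambda)=\frac{\lambda+\lambda^{T-1}}{1+\lambda^T}\ \ge\ b(\lambda)=\frac{\lambda-\lambda^{T-1}}{1-\lambda^T}.$$

It moves continuously from $(0,0)$ to $(1,b_*)$, and the limit is attained by a constant vector. In particular, $[-1,1]\subset\mathcal A$.

Each $b\in[0,b_*]$ occurs along this curve both as the smaller and as the larger member of a pair. For fixed $b$, the point $((a+b)/2,ab)$ is affine in $a$. Convexity shows that $(b,b)$ is attained, and then that $(a,b_*)$ is attained for $b_*\le a\le1$.

Thus $W$ contains $(\pm b,b^2)$ for $0\le b\le b_*$. By convexity it contains $\{(x,y):x^2\le y\le b_*^2\}$. Hence $(a,\bar a)$ is attained for $|a|\le b_*$, which proves (a).

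For $T=2$, $B=0$ and all pairs are real. For $T\ge3$, put

$$\Omega=\{|a|<b_*\}\cup\{a\notin\mathbb R:(\operatorname{Re}a,|a|^2)\in\operatorname{int}W\}.$$

Each of its two nonreal halves is homeomorphic to the convex set $\operatorname{int}W\cap\{y>x^2\}$ and meets the central disk in a half-disk. By van Kampen's theorem, $\Omega$ is simply connected. For nonreal $a\in\mathcal A$, the segment from $(0,b_*^2/2)$ to $(\operatorname{Re}a,|a|^2)$ lifts to the required arc. This proves (b).

The zeros of all the polynomials $Q_z(u)$, together with $\infty$, form the set $\{1/a:a\in\mathcal A\}$. By (a) and (b), this set is compact and connected in the Riemann sphere. Each component of its complement is therefore simply connected. The inclusions in (c) follow from (a). ∎

**Lemma S.3.2** (standard facts).

*(a) Let $u_n$ be smooth on an open subset of $\mathbb R^p$, with each derivative locally bounded uniformly in $n$. Suppose that, for a fixed $\ell$ and each compact $E$, we have $|\int u_n\psi|\le\delta_n^{1-o(1)}\|\psi\|_{C^\ell}$ uniformly over smooth $\psi$ supported in $E$. Then $u_n$ is small on compact sets.*

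*(b) Let $g_n$ be eventually holomorphic and uniformly bounded on each relatively compact open subset of a domain $O$. Put $v_n=\log|g_n|/\log(1/\delta_n)$, and let $v$ be the upper semicontinuous regularization of $\limsup v_n$. Then $v\le0$ is subharmonic or identically $-\infty$, and $\limsup\sup_Ev_n\le\sup_Ev$ for compact $E\subset O$. If $g_n$ is small at all but finitely many points of an arc in $O$, then $v\le-1$ on the whole arc.*

*Proof.* (a) Convolve with a smooth, compactly supported kernel of order $m$ and bandwidth $h$. On compact sets,

$$|u_n|\le C_m\big(\delta_n^{1-o(1)}h^{-\ell-p}+h^m\big).$$

Take $h=\delta_n^{1/(m+\ell+p)}$, with $m$ arbitrarily large.

(b) By the Brelot–Cartan theorem, $v$ is subharmonic and equals $\limsup v_n$ outside a polar set. The bound on compact sets is Hartogs' lemma. Both are in Section 3.4 of Ransford (1995).

The part of the arc on which $v>-1$ is therefore an $F_\sigma$ polar set, and so is thin everywhere. If $v(z)>-1$ at a point of the arc, then $\{v\le-1\}$ is also thin at $z$. The arc would then be thin at $z$, which is impossible (Ransford, 1995, Section 3.8). ∎

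**Lemma S.3.3.** *Fix $T\ge2$ and suppose $\|P_{G_n}-P_{G_n'}\|_*\le\delta_n\to0$. Then $\mathcal C_n$ in (S.2) is small at every $z$ with $1/z\in\Omega\cup(-1,1)$.*

*Proof.* The density of $P_{G_n}-P_{G_n'}$ is $\int Q_\beta(u)^{-T/2}d\mu_n(\beta)$. Away from the four unit vectors at which $Q_1$ or $Q_{-1}$ vanishes, its derivatives are locally bounded uniformly in $n$. Lemma S.3.2(a), applied in charts, shows that for each $\varrho<1$,

$$u_n(a,b)=\int\{(1-a\beta)(1-b\beta)\}^{-T/2}d\mu_n(\beta)$$

is small on the set of attained pairs with $|a|,|b|\le\varrho$.

We transfer this bound to

$$f_n(a)=\int(1-a\beta)^{-T}d\mu_n(\beta),$$

which is holomorphic and locally uniformly bounded in the unit disk.

*Step 1: $f_n$ is small on compact subsets of $\Omega$.* Let $T\ge3$. For $\xi=(\xi_1,\xi_\perp)$ in the unit ball of $\mathbb R^{T+2}$, put $\zeta(\xi)=\xi_1+\mathrm i\|\xi_\perp\|_2$ and

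$$h_n(\xi)=\int\|e_1-\beta\xi\|_2^{-T}d\mu_n(\beta)=u_n\big(\zeta(\xi),\overline{\zeta(\xi)}\big),$$

where $e_1$ is the first coordinate vector. The function $h_n$ is harmonic, because $\|\cdot\|_2^{-T}$ is the Newtonian kernel in this dimension. It is small on compact subsets of $\zeta^{-1}(\Omega)$. By interior estimates for harmonic functions, so is its gradient.

Any compact subset of $\Omega$ lies in a symmetric, simply connected domain $\Omega'\Subset\Omega$ containing $0$. For instance, take the image of a smaller disk under the Riemann map that fixes $0$ and has positive derivative there. Choose $\chi\in C_c^\infty(\zeta^{-1}(\Omega))$ equal to one near $\zeta^{-1}(\overline{\Omega'})$. For real $a$ near $0$, the Newtonian representation gives

$$f_n(a)=h_n(ae_1)=-c_T\int\frac{\nabla^2(\chi h_n)(\xi)}{\{(a-\zeta(\xi))(a-\overline{\zeta(\xi)})\}^{T/2}}\,d\xi.$$

The numerator equals $2\nabla\chi\cdot\nabla h_n+h_n\nabla^2\chi$. It is small, and it is supported where $\zeta(\xi)$ has a fixed positive distance from $\Omega'$. For such $\xi$, the kernel has a bounded holomorphic branch on the simply connected domain $\Omega'$. The identity therefore extends to all $a\in\Omega'$, which proves Step 1.

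*Step 2: $f_n$ is small on compact subsets of $(-1,1)$.* Put $m=T/2$. For $x,y>0$, the beta integral gives

$$(xy)^{-m}=\frac1{\mathrm B(m,m)}\int_0^1\frac{\{t(1-t)\}^{m-1}}{\{tx+(1-t)y\}^{2m}}\,dt.$$

Take $x=1-a\beta$ and $y=1-b_*\beta$, and integrate against $\mu_n$. For $b_*\le a<1$, this yields

$$(a-b_*)^{T-1}u_n(a,b_*)=\frac1{\mathrm B(m,m)}\int_{b_*}^a(a-t)^{m-1}\phi_n(t)\,dt,\qquad\phi_n(t)=(t-b_*)^{m-1}f_n(t).$$

The pairs $(a,b_*)$ are attained. Hence the fractional integral of $\phi_n$ of order $m$ is small on compact subsets of $[b_*,1)$. Applying this fractional integral again shows that the $T$-fold primitive of $\phi_n$ is small.

Integration by parts and Lemma S.3.2(a) now show that $f_n$ is small on compact subsets of $(b_*,1)$. The same argument applies on $(-1,-b_*)$. Together with Step 1, this covers $(-1,1)$ except $\pm b_*$. Lemma S.3.2(b) completes Step 2.

*Step 3: integration.* Comparing power series gives, for $|a|<1$,

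$$a^{T-1}\int\frac{d\mu_n(\beta)}{1-a\beta}=(T-1)\int_0^a(a-t)^{T-2}f_n(t)\,dt.$$

For $a\ne0$ in $\Omega\cup(-1,1)$, integrate along a path in $\Omega$ or along the real axis. The right side is then small, and the left side equals $a^{T-2}\mathcal C_n(1/a)$. ∎

**Lemma S.3.4.** *Let $D$ be a bounded domain containing a real point $\theta_0$ and a compact set $F\subset\mathbb R$ with $\operatorname{dist}(\theta_0,F)>\Delta$. Let $\beta_*\in F$ and $\omega(\theta_0;D,F)<w<1$. Suppose that $p_z$ is holomorphic in $z\in D$, is a probability density for $z\in F$ and for real $z$ near $\theta_0$, and satisfies*

$$\sup_{z\in D}\int\frac{|p_z|^2}{p_{\theta_0}+p_{\beta_*}}\le H^2,\qquad H\ge1.$$

*Observe independent draws from $p_{\beta_1},\dots,p_{\beta_K}$, and put $t=c(H\sqrt K)^{-w}$. For $K\ge K_0$, every randomized estimator errs by at least $t/2$ with probability at least $1/3$ at some configuration satisfying (2), with $\theta\in\{\theta_0,\theta_0+t\}$ and all $\beta_k\in F\cup\{\theta\}$. The constants $c$ and $K_0$ depend only on $D,F,\theta_0,w,\Delta,\tau$ and the neighborhood of $\theta_0$.*

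*Proof.* Let $\bar p=p_{\theta_0}+p_{\beta_*}$, and let $\|\cdot\|$ be the norm of $L^2(\bar p)$. For real $\psi\in L^2(\bar p)$, the function

$$\phi(z)=\int\psi\,(p_z-p_{\beta_*})$$

is holomorphic on $D$ and bounded by $2H\|\psi\|$. Write $\|\phi\|_F=\sup_F|\phi|$.

On a fixed small disk about $\theta_0$, the two-constants theorem gives $|\phi|\le\|\phi\|_F^{1-w}(2H\|\psi\|)^w$. Cauchy's estimate then yields

$$\Big|\int\psi\,(p_{\theta_0+t}-p_{\theta_0})\Big|\le Ct\,\|\phi\|_F^{1-w}(H\|\psi\|)^w\le\eta\big(\|\phi\|_F+K^{-1/2}\|\psi\|\big),$$

where $\eta=Cc$ can be made as small as we wish.

Apply the Hahn–Banach theorem to the subspace $\{(\phi|_F,\psi)\}$ of $C(F)\oplus L^2(\bar p)$. It gives a signed measure $\nu$ on $F$ of total variation at most $\eta$, and a function $g$ with $\|g\|\le\eta/\sqrt K$, such that

$$p_{\theta_0+t}-p_{\theta_0}=\int_F(p_\beta-p_{\beta_*})\,d\nu(\beta)+g\bar p.$$

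Take $\eta\le\tau/2$. Using the Jordan decomposition $\nu=\nu^+-\nu^-$, define

$$G_0=\frac{[\theta_0]+\nu^++(\tau-\nu^+(F))[\beta_*]}{1+\tau},\qquad G_1=\frac{[\theta_0+t]+\nu^-+(\tau-\nu^-(F))[\beta_*]}{1+\tau}.$$

Their mixture densities differ by $g\bar p/(1+\tau)$, and the first is at least $\tau\bar p/\{2(1+\tau)\}$. The $\chi^2$ divergence of the second from the first is thus at most $2\eta^2/(\tau K)$. For small $\eta$, the $K$-fold products are within $1/10$ in total variation.

Draw the $\beta_k$ independently from $G_0$ or from $G_1$. Each falls in $F$ with probability $\tau/(1+\tau)<\tau$, and $\operatorname{dist}(\theta_0+t,F)\ge\Delta$ for small $c$. Hence (2) holds with probability tending to one. Le Cam's two-point inequality gives a worst-case error probability of at least $9/20-o(1)$. ∎

**Lemma S.3.5** (the standard Dantzig selector bound). *Suppose that $M^*\succeq I/2$, $\|M-M^*\|_{\max}\le1/(16m)$, $\|a\|_0\le m$ and $\|Z-Ma\|_\infty\le\lambda$. Then*

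$$\|\mathrm{DS}(Z,M,\lambda)-a\|_2\le16\lambda\|a\|_0^{1/2}.$$

*Proof.* Since $a$ is feasible, the error $h$ satisfies $\|h\|_1\le2\|a\|_0^{1/2}\|h\|_2$ and $\|Mh\|_\infty\le2\lambda$. Hence

$$\tfrac14\|h\|_2^2\le h'Mh\le4\lambda\|a\|_0^{1/2}\|h\|_2.\qquad∎$$

Under Assumption S.1.2, any stacked vector of one subject's observations at distinct times has covariance of operator norm at most $\kappa/(1-\rho)^2$. Let $\|a\|_2,\|b\|_2\le1$ and $h\in\{0,1\}$. The Hanson–Wright inequality gives

$$\mathbb P\Big(\Big|\frac1m\sum_{t=1}^m\big\{a'X_t\,b'X_{t+h}-\mathbb E(a'X_t\,b'X_{t+h})\big\}\Big|>x\Big)\le Ce^{-cm\min(x,x^2)};\tag{S.5}$$

see also Proposition 2.4 of Basu and Michailidis (2015).

**Lemma S.3.6.** *Under Assumption S.1.2, fix a subject, a deterministic set $S$ with $|S|\le s$, and $q\ge2$. Put $M^*=\Gamma-\Gamma_{\cdot S}\Gamma_{SS}^{-1}\Gamma_{S\cdot}$. For all $j$ and $l$,*

$$\|M_{jl}-M^*_{jl}\|_{L^q}\le\frac C{\sqrt n},\qquad\Big\|\sum_tV_{t,j}^2\Big\|_{L^q}\le\frac Cn.$$

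*For $l\in S$, we also have $\|M_{jl}\|_{L^q}\le Cn^{-1/2}e^{-cn}$. The constants depend only on $q,s,\kappa,\rho$.*

*Proof.* By (S.5), each entry of $\hat\Gamma^b-\Gamma$ is $O(n^{-1/2})$ in every fixed $L^q$. The condition $\hat\Gamma^0_{SS}\succeq I/2$ fails with probability at most $Ce^{-cn}$. When it holds, with $L=\Gamma_{\cdot S}\Gamma_{SS}^{-1}$,

$$\hat L-L=(\hat\Gamma^0_{\cdot S}-L\hat\Gamma^0_{SS})(\hat\Gamma^0_{SS})^{-1}.$$

Each row of $\hat L-L$ is therefore $O(n^{-1/2})$ in every fixed $L^q$. Since $M^1=\hat\Gamma^1-\hat L\hat\Gamma^1_{S\cdot}$, Hölder's inequality gives

$$\|M^1_{jl}-M^*_{jl}\|_{L^q}\le Cn^{-1/2},\qquad\Big\|\sum_{t\in I_1}V_{t,j}^2\Big\|_{L^q}\le C/n.\tag{S.6}$$

As $M^*_{\cdot S}=0$, the row $M^1_{jS}$ is also $O(n^{-1/2})$ in every fixed $L^q$.

We next show that $R_t$ decays geometrically. Put $\Pi_t=x_tx_t'/(1+\|x_t\|_2^2)$. Since $(I-\Pi_t)^2\preceq I-\Pi_t$,

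$$\|R_{t+1}\|_{\rm F}^2\le\|R_t\|_{\rm F}^2-\operatorname{tr}(R_t\Pi_tR_t').$$

Given the series up to time $t-2$, the matrix $R_t$ is known and $x_t\sim\mathcal N(y_t,\Sigma_{SS})$, where $y_t=(\Phi X_{t-2})_S$. Call $t$ *good* if $\|y_t\|_2^2\le C_1$.

By compactness, the conditional mean of $\Pi_t$ at a good time is at least $c_1I$, for some $c_1\in(0,1)$. Let $N_t$ count the good times of $I_2$ before $t$. Then $(1-c_1)^{-N_t}\|R_t\|_{\rm F}^2$ is a supermartingale.

Choose $C_1$ large. By (S.5), the sum of $\|y_t\|_2^2$ over the first $m$ steps of $I_2$ is at most $C_1m/2$, except with probability $Ce^{-cm}$. On this event at least half of those steps are good. After $m$ steps, therefore,

$$\mathbb E\|R_t\|_{\rm F}^2\le s(1-c_1)^{m/2}+Cse^{-cm}.$$

Since $\|R_t\|_{\rm F}^2\le s$, every fixed moment of $\|R_t\|_{\rm F}$ decays geometrically.

By (6) and Hölder's inequality, $\|V_{t,j}\|_{L^{2q}}\le Cn^{-1/2}e^{-cm}$ at step $m$ of $I_2$. Summing over $m$ and using (S.6) proves the first two bounds.

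Finally, (6) gives $V_tx_t'=M^1_{\cdot S}(R_{t+1}-R_t)$ for $t\in I_2$. The sum telescopes, so $M_{\cdot S}=M^1_{\cdot S}R_{\rm end}$, where $R_{\rm end}$ is the matrix after $n$ steps. Hölder's inequality gives the last bound. ∎
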